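# A SHORT PROOF OF THE INTERCHANGE OF SUBDIFFERENTIATION AND CONDITIONAL EXPECTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar and Wets proved, under summability and continuity assumptions, that regular conditional expectation given $\mathcal G$ commutes with subdifferentiation for a normal convex integrand on $R^n$ whose effective domain has $\mathcal G$-measurable closure. We prove their theorem by monotone convergence, one measurable selection and separation in $R^n$. Under the same assumptions, Komlós' theorem then removes the closure operation for summable subgradients.

---

Our purpose is to give a finite-dimensional proof of the interchange theorem of Rockafellar and Wets [11], with their hypotheses and their conclusion. The idea is to compare the support functions of the two sets in question. In directions that point into the interior of the domain, monotone convergence does this. Every other direction is either a limit of these or one in which the support functions are infinite.

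Let $(\Omega,\mathcal A,P)$ be a probability space and $\mathcal G\subset\mathcal A$ a $\sigma$-field admitting a regular conditional probability $P_\omega=P^{\mathcal G}(\cdot\,|\,\omega)$. Let $f:\Omega\times R^n\to R\cup\{+\infty\}$ be an $\mathcal A$-normal convex integrand, and put $I_f(x)=\int f(\zeta,x(\zeta))\,P(d\zeta)$. We write $L^p_n(\mathcal G)$ for $L^p(\Omega,\mathcal G,P;R^n)$, and likewise for $\mathcal A$. Of the standing summability conditions in [11] we need only the following consequence: for some $v^0\in L^1_n(\mathcal A)$ and some summable $\alpha$, almost surely

$$f(\zeta,y)\ \ge\ v^0(\zeta)\cdot y-\alpha(\zeta)\qquad\text{for all }y\in R^n. \tag{1}$$

As in [11], we use the regular versions of the conditional expectations of $f$ and of a closed-valued measurable multifunction $\Gamma$ (the latter goes back to Valadier [15]):

$$E^{\mathcal G}f(\omega,y)=\int f(\zeta,y)\,P_\omega(d\zeta), \tag{2}$$

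$$E^{\mathcal G}\Gamma(\omega)=\operatorname{cl}\Big\{\int v\,dP_\omega\ \Big|\ v\text{ is }P_\omega\text{-summable},\ v(\zeta)\in\Gamma(\zeta)\ \ P_\omega\text{-a.e.}\Big\}. \tag{3}$$

One can also define $E^{\mathcal G}\Gamma$ by projecting the $P$-summable selections of $\Gamma$ onto $L^1_n(\mathcal G)$, as in [6]. The Application below covers that definition too.

Bismut [3] obtained the interchange at interior points of the domain. At arbitrary points, Castaing and Valadier [4, Theorem VIII.37] obtained a formula with an additional recession cone. Rockafellar and Wets removed that cone by applying the sum rule in $(L^\infty)^*$ and then analysing the singular part of a subgradient. Related formulas are due to Truffert [14]. Pennanen and Perkkiö [9, Corollary 11] relax the continuity assumption, again by way of $(L^\infty)^*$ and the Yosida–Hewitt decomposition. None of these results is used here.

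The individual devices in our proof have precedents. Integrating directional derivatives by monotone convergence is classical; see [2] and [13, Chapter 7]. The closest argument we know is that of Correa, Hantoute and Pérez-Aros [5, Theorem 1, Step 2], who select subgradients maximal in an interior direction, bound them, and compare support functions. They assume the integrand continuous at the point considered, and they draw the main inequality from an earlier representation formula. The observation that a normal vector to the domain can be absorbed into a selection comes from [11].

Besides separation in $R^n$ and monotone convergence, the proof uses three standard facts.

**(a)** A $P$-summable function is $P_\omega$-summable, and a $P$-null set is $P_\omega$-null, for almost every $\omega$. If $\varphi$ is a $\mathcal G$-measurable function, then for almost every $\omega$ one has $\varphi=\varphi(\omega)$ $P_\omega$-a.e. (Apply $P_\omega(G)=1_G(\omega)$ a.s. to the sets $G=\{\varphi<t\}$ with $t$ rational.)

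**(b)** A convex function on $R^n$ that is finite at an interior point of its effective domain has a subgradient there [10, Theorems 7.2 and 23.4].

**(c)** For measurable $x$, the multifunction $\zeta\mapsto\partial f(\zeta,x(\zeta))$ is closed-valued and measurable. Such multifunctions are stable under finite intersection, and have measurable selections on the set where they are nonempty [12, 14.56, 14.11 and 14.6].

We denote the coordinate vectors by $e_1,\dots,e_n$ and put $|v|=\max_i|v_i|$. A subdifferential is empty wherever the function is $+\infty$.

**THEOREM.** *Let $f$ satisfy (1), and let $D(\omega)=\operatorname{cl}\operatorname{dom}f(\omega,\cdot)$ be $\mathcal G$-measurable. Let $I_f$ be finite at each $y\in L^\infty_n(\mathcal G)$ with $y(\omega)\in\operatorname{dom}f(\omega,\cdot)$ a.s., and let it be finite and norm continuous at some $x^0\in L^\infty_n(\mathcal G)$. Then every $x\in L^\infty_n(\mathcal G)$ satisfies*

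$$\partial E^{\mathcal G}f(\omega,x(\omega))=E^{\mathcal G}[\partial f(\cdot,x(\cdot))](\omega)\qquad a.s. \tag{4}$$

PROOF. *(i) Fixing $\omega$.* Let $U(\omega)=\operatorname{int}D(\omega)$. By convexity this is also the interior of $\operatorname{dom}f(\omega,\cdot)$. It is almost surely nonempty, because $I_f(x^0\pm re_i)$ is finite for small $r>0$ and all $i$. For $q\in\mathbb Q^n$ the set

$$\{\omega\mid q\in U(\omega)\}=\bigcup_k\bigcap_{i,\pm}\{\omega\mid q\pm e_i/k\in D(\omega)\}$$

belongs to $\mathcal G$. Let $x_q$ equal $q$ on this set and $x^0$ elsewhere. By hypothesis $f(\cdot,x_q(\cdot))$ is summable.

Apply (a) to these countably many functions, to the minorant (1), to $x$, and to the functions $\operatorname{dist}(q,D(\cdot))$, which determine $D$. Fix $\omega$ outside the resulting null set, and write

$$\mu=P_\omega,\qquad x=x(\omega),\qquad U=U(\omega)\ne\emptyset,\qquad F=E^{\mathcal G}f(\omega,\cdot).$$

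Then $x(\zeta)=x$ and $U(\zeta)=U$ for $\mu$-almost every $\zeta$. The convex function $F$ is nowhere $-\infty$. It is finite at the rational points of $U$, hence on their convex hull, which is $U$.

Let $\Gamma(\zeta)=\partial f(\zeta,x)$, and let $C$ be the closed convex set (3). We have to show that $C=\partial F(x)$. If $v$ is a $\mu$-summable selection of $\Gamma$, integrating the subgradient inequality gives

$$F(y)\ge F(x)+\Big(\int v\,d\mu\Big)\cdot(y-x)\qquad\text{for all }y.$$

Taking $y\in U$ shows that $F(x)$ is finite. Hence $C\subset\partial F(x)$.

For the converse, let $u\in\partial F(x)$, so that $F(x)$ is finite. Put $\sigma(d)=\sup_{c\in C}c\cdot d$. By separation, it suffices to prove $u\cdot d\le\sigma(d)$ for all $d\in R^n$.

*(ii) Interior directions.* Let $K$ be the open convex cone $\{t(y-x)\mid t>0,\ y\in U\}$. We claim that

$$u\cdot d\le\sigma(d)<+\infty\qquad\text{for all }d\in K. \tag{5}$$

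By homogeneity we may take $d=y-x$ with $y\in U$. Since $C\subset\partial F(x)$, we have $\sigma(d)\le F(y)-F(x)<+\infty$.

The quotients $k[f(\zeta,x+d/k)-f(\zeta,x)]$, $k=1,2,\dots$, decrease to the directional derivative $p(\zeta)=f'(\zeta,x;d)$. The first of them is summable, and each has integral $k[F(x+d/k)-F(x)]\ge u\cdot d$. By monotone convergence, $p$ is summable and $\int p\,d\mu\ge u\cdot d$.

For $\mu$-almost every $\zeta$, the positively homogeneous convex function $h=f'(\zeta,x;\cdot)$ is thus finite at $d$. It is less than $+\infty$ near $d$, because $h(z)\le f(\zeta,x+z)-f(\zeta,x)$. By (b) it has a subgradient $v$ at $d$. The subgradient inequality at $0$ and at $2d$ gives $v\cdot d=h(d)$. Hence $v\cdot z\le h(z)$ for all $z$, and so $v\in\Gamma(\zeta)$. By (c) we may choose measurably

$$v(\zeta)\in\Gamma(\zeta)\quad\text{with}\quad v(\zeta)\cdot d=p(\zeta).$$

Take $r>0$ such that all the points $y\pm re_i$ lie in $U$. The subgradient inequality at these points gives, for every $v\in\Gamma(\zeta)$,

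$$r|v|\ \le\ \max_{i,\pm}f(\zeta,y\pm re_i)-f(\zeta,x)-v\cdot(y-x). \tag{6}$$

For our selection the right side is summable. Therefore $\int v\,d\mu\in C$, and $\sigma(d)\ge\int p\,d\mu\ge u\cdot d$. This proves (5), and also that $C\neq\emptyset$.

*(iii) The other directions.* Suppose $d\in\operatorname{cl}K$, and fix $e\in K$. For $\varepsilon>0$ we have $d+\varepsilon e\in K$, so by (5)

$$u\cdot(d+\varepsilon e)\le\sigma(d+\varepsilon e)\le\sigma(d)+\varepsilon\sigma(e).$$

Since $\sigma(e)$ is finite, letting $\varepsilon\downarrow0$ gives $u\cdot d\le\sigma(d)$.

Suppose $d\notin\operatorname{cl}K$. Choose $w$ with $w\cdot d>0$ and $w\cdot z\le0$ for all $z\in K$. Then $w\cdot(y-x)\le0$ for all $y\in\operatorname{cl}U$, and $\operatorname{cl}U$ contains $\operatorname{dom}f(\zeta,\cdot)$ for $\mu$-almost every $\zeta$. Adding $tw$, $t\ge0$, to a selection of $\Gamma$ therefore gives another selection. Thus $C+tw\subset C$, and $\sigma(d)=+\infty$. $\square$

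**COROLLARY.** *Let $f$ satisfy (1), and put $F(y)=E\{f(\cdot,y)\}$. Suppose that $\operatorname{int}\operatorname{dom}f(\omega,\cdot)$ is almost surely equal to a fixed nonempty set on which $F$ is finite. Then for every $x\in R^n$,*

$$\partial F(x)=\operatorname{cl}\{Ev\mid v\in L^1_n(\mathcal A),\ v(\omega)\in\partial f(\omega,x)\text{ a.s.}\}.$$

PROOF. These are the only properties used once $\omega$ has been fixed, so the argument applies with $\mu=P$. $\square$

This contains the Corollary of [11], which is attributed there to Ioffe and Tikhomirov [7].

## APPLICATION

Keep the hypotheses of the Theorem, and fix $x\in L^\infty_n(\mathcal G)$. Let $L^1_\Gamma$ be the set of $P$-summable selections of $\Gamma(\zeta)=\partial f(\zeta,x(\zeta))$. The argument in [11] also shows that no closure is needed for summable subgradients:

$$\{u\in L^1_n(\mathcal G)\mid u(\omega)\in\partial E^{\mathcal G}f(\omega,x(\omega))\text{ a.s.}\}=\{E^{\mathcal G}v\mid v\in L^1_\Gamma\}. \tag{7}$$

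In the notation of [11] this reads $\partial I_{E^{\mathcal G}f}(x)=E^{\mathcal G}\partial I_f(x)$. The left side of (7) is closed in $L^1$, so (7) also gives (4) for the projection definition of $E^{\mathcal G}\Gamma$, which presupposes $L^1_\Gamma\ne\emptyset$.

We deduce (7) from the Theorem, still without using $(L^\infty)^*$. The additional tool is Komlós' theorem [8]: a bounded sequence in $L^1$ has a subsequence whose arithmetic means converge almost surely to a summable function. Correcting the limit by a vector from a cone is familiar from Fatou lemmas for unbounded multifunctions; cf. [1].

The inclusion $\supset$ follows from (a) and (4). Let $u$ belong to the left side of (7). By (4), $u(\omega)\in E^{\mathcal G}\Gamma(\omega)$ a.s. In particular $\Gamma$ is almost surely nonempty, so $I_f(x)$ is finite by hypothesis. Inequality (6), with $y=x^0(\zeta)$ and $r$ as in (i), provides a summable $\beta$ such that almost surely

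$$r|v|\le\beta(\zeta)-v\cdot(x^0(\zeta)-x(\zeta))\qquad\text{for all }v\in\Gamma(\zeta). \tag{8}$$

Integrate (8) with respect to $P_\omega$, along selections whose integrals tend to $u(\omega)$. This gives

$$r\,E^{\mathcal G}\operatorname{dist}(0,\Gamma)\le E^{\mathcal G}\beta-u\cdot(x^0-x)\qquad\text{a.s.}$$

Hence $\operatorname{dist}(0,\Gamma)$ is summable, and $L^1_\Gamma\ne\emptyset$.

For $d\in L^\infty_n(\mathcal G)$, put $s(\zeta)=\sup_{v\in\Gamma(\zeta)}v\cdot d(\zeta)$. By (3) and (a), $u\cdot d\le E^{\mathcal G}s$ a.s. Since $L^1_\Gamma\ne\emptyset$, supremum and integral may be interchanged [12, 14.60], so that

$$E\{u\cdot d\}\le Es=\sup_{v\in L^1_\Gamma}E\{v\cdot d\}=\sup_{v\in L^1_\Gamma}E\{(E^{\mathcal G}v)\cdot d\}.$$

By separation in $L^1_n(\mathcal G)$, there are $v_k\in L^1_\Gamma$ with $E^{\mathcal G}v_k\to u$ in $L^1$. By (8), they are bounded in $L^1$. As $\Gamma$ is closed-convex-valued, Komlós' theorem lets us assume also that $v_k\to v\in L^1_\Gamma$ almost surely.

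Put $w=u-E^{\mathcal G}v$. Given $q\in\mathbb Q^n$, let $y=q$ on the $\mathcal G$-measurable set where $q\in U(\omega)$ and $w(\omega)\cdot(q-x(\omega))>0$, and let $y=x$ elsewhere. The functions $v_k\cdot(y-x)$ are bounded above by the summable function $f(\cdot,y(\cdot))-f(\cdot,x(\cdot))$. Fatou's lemma gives

$$E\{v\cdot(y-x)\}\ge\lim_kE\{v_k\cdot(y-x)\}=E\{u\cdot(y-x)\}.$$

Thus $E\{w\cdot(y-x)\}\le0$, and the set in question is null. As $q$ was arbitrary, almost surely $w(\omega)\cdot(z-x(\omega))\le0$ for all $z\in D(\omega)$. Therefore $v+w\in L^1_\Gamma$, and $E^{\mathcal G}(v+w)=u$. This proves (7).

**REMARK.** In (3), summability is understood with respect to $P_\omega$. If $P$-summability were required instead, (4) could hold for every $x$ only under an additional assumption. Take Lebesgue measure on $(0,1)$, $\mathcal G=\mathcal A$, $x(\omega)=\omega^2$, and $f(\omega,y)=-2\sqrt y$ for $y\ge0$, $+\infty$ otherwise. The hypotheses of the Theorem hold, but $\partial f(\omega,x(\omega))=\{-1/\omega\}$ has no $P$-summable selection. With definition (3), the Theorem covers such cases, and also those in which the subdifferentials are empty with positive probability.

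## REFERENCES

[1] Balder, E.J. and C. Hess. Fatou's lemma for multifunctions with unbounded values. *Mathematics of Operations Research*, 20 (1995), 175–188.

[2] Bertsekas, D.P. Stochastic optimization problems with nondifferentiable cost functionals. *J. Optimization Theory and Applications*, 12 (1973), 218–231.

[3] Bismut, J.-M. Intégrales convexes et probabilités. *J. Mathematical Analysis and Applications*, 42 (1973), 639–673.

[4] Castaing, C. and M. Valadier. *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics 580, Springer, Berlin, 1977.

[5] Correa, R., A. Hantoute and P. Pérez-Aros. Characterizations of the subdifferential of convex integral functions under qualification conditions. *J. Functional Analysis*, 277 (2019); arXiv:1804.10705.

[6] Hiai, F. and H. Umegaki. Integrals, conditional expectations, and martingales of multivalued functions. *J. Multivariate Analysis*, 7 (1977), 149–182.

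[7] Ioffe, A.D. and V.M. Tikhomirov. On the minimization of integral functionals. *Funk. Analiz*, 3 (1969), 61–70.

[8] Komlós, J. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.*, 18 (1967), 217–229.

[9] Pennanen, T. and A.-P. Perkkiö. Shadow price of information in discrete time stochastic optimization. *Mathematical Programming*, 168 (2018), 347–367. Numbering as in arXiv:1601.05202.

[10] Rockafellar, R.T. *Convex Analysis*. Princeton University Press, Princeton, 1970.

[11] Rockafellar, R.T. and R.J-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. IIASA Working Paper WP-81-89, 1981; *Stochastics*, 7 (1982), 173–182.

[12] Rockafellar, R.T. and R.J-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[13] Shapiro, A., D. Dentcheva and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, Philadelphia, 2009.

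[14] Truffert, A. Conditional expectation of integrands and random sets. *Annals of Operations Research*, 30 (1991), 117–156.

[15] Valadier, M. Sur l'espérance conditionnelle multivoque non convexe. *Ann. Inst. Henri Poincaré*, 16 (1980), 109–116.
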